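# Isotuning in Every Geometry and the Price of Scale-Free Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scale-free learner does not know the norms of the losses in advance. We ask how much it loses to a learner that is told all of them, for an arbitrary bounded convex domain in $\mathbb R^N$ and an arbitrary norm. For regret bounds of the kind that isotuning balances, the optimal factor after $T$ rounds is $(\ln\min\{T,N\})^{1/2+o(1)}$. The factor $O(\sqrt{\ln N})$ is achieved by FTRL with isotuning and a suitable regularizer. The factor $(\ln T)^{1/2+o(1)}$ is achieved by one algorithm for all permutation-invariant bounds at once. For the $\ell_p$ norm of the loss norms, the optimal factor in the dimension is $(\ln N)^{1-1/p+o(1)}$ when $1<p<2$, but is constant when $p=2$. Bounds that depend on the order of the norms are strictly harder: their price lies between $(\ln T)^{7/12-o(1)}$ and $O(\ln T)$. The lower bounds use deletion codes to write the signs of large losses into the order of smaller ones.

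## 1 INTRODUCTION

In online linear optimization, the learner picks a point $x_t$ of a compact convex set $\mathcal X\subset\mathbb R^N$ at each round and then pays $\langle x_t,\ell_t\rangle$. Write $a_t=\|\ell_t\|_*$. An *informed* learner is told the whole sequence $a=(a_1,\dots,a_T)$ before the first round. Let $V(a)$ be its minimax regret, and call a bound $B$ *attainable* if $V(a)\le B(a)$ for all finite sequences $a$. Many familiar bounds have the form

$$B_\varphi(a)=\inf_{y>0}\Big\{y+\sum_t y\,\varphi(a_t/y)\Big\},\tag{1}$$

where $y$ is an inverse learning rate and $\varphi:[0,\infty)\to[0,\infty)$ is convex and vanishes exactly at $0$. For example, $\varphi(s)=s^p$ gives $\|a\|_p\le B_\varphi(a)\le2\|a\|_p$.

Suppose that the expression in braces is the guarantee of an algorithm with a time-varying learning rate. The isotuning theorem of Orseau and Hutter (2021) then removes the knowledge of $a$ at the cost of a constant factor. However, an informed learner can do more with $a$ than choose a learning rate. We therefore ask whether *every* attainable bound can be made anytime, scale-free and adaptive, and at what price. We prove the following.

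(i) Every attainable bound of the form (1) is achieved by Follow The Regularized Leader (FTRL) with isotuning, within a factor $O(\sqrt{\ln 2N})$ (Theorem 9).

(ii) One algorithm achieves all attainable bounds that are *symmetric*, meaning invariant under permutations of $a$, within a factor $O(\sqrt{\ln T}\,(\ln\ln T)^2)$ (Theorem 10).

(iii) The exponent $1/2$ is optimal in both statements. For the bound $\|a\|_p$ with $1<p<2$, the optimal exponent of $\ln N$ is $1-1/p$ (Theorem 11 and Corollary 12).

(iv) Symmetry is necessary in (ii). Competing with $V(a)$ itself can cost $(\ln T)^{7/12-o(1)}$, and never costs more than $O(\ln T)$ (Theorems 10 and 13).

The lower bounds use a tree with $L$ scales of losses, each of which forces one unit of regret. The order in which the small losses arrive encodes the signs of earlier large ones. An adversary that must announce the order beforehand faces a dilemma. It can fix those signs, which makes them harmless. Or it can leave them random, and then the announced order no longer matches the tree.

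We develop the tools in Section 3 and prove the theorems in Section 4. The longer proofs are in the appendices.

## 2 NOTATION AND BACKGROUND

A *geometry* is a compact convex set $\mathcal X\subset\mathbb R^N$ with a norm $\|\cdot\|$ in which its diameter is $D>0$. We translate it so that $0\in\mathcal X$, and put $H(\theta)=\max_{x\in\mathcal X}\langle x,\theta\rangle$. This function is sublinear, and $0\le H(\theta)\le D\|\theta\|_*$. The regret is

$$\mathcal R_T=\sum_{t\le T}\langle x_t,\ell_t\rangle+H\Big(-\sum_{t\le T}\ell_t\Big).$$

Formally, $V(a)$ is the minimax regret under the promise $\|\ell_t\|_*\le a_t$ for all $t$. Our upper bounds extend to convex losses through subgradients.

A *walk* is a finite sequence of finitely-valued random vectors $z_t$, its *steps*, together with fair signs $\varepsilon_t$. Each $\varepsilon_t$ is independent of everything drawn before it, including $z_t$. The *value* of the walk is $\mathbb E\,H(\sum_t\varepsilon_tz_t)$.

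Let $W(a)$ be the supremum of the values of walks with $\|z_t\|_*\le a_t$. It is monotone, homogeneous and subadditive in $a$, and inserting zeros does not change it. Let $W^\circ(a)$ be the maximum of $W$ over all permutations of $a$; it has the same properties.

We write $s^{(n)}$ for $n$ copies of $s$, and LCS for the length of a longest common subsequence. We also use the following standard consequence of Hoeffding's lemma. Let $\mathcal F$ be a finite family of real random sequences $\xi$, with $\xi_t$ known before $\varepsilon_t$ and $\sum_t\xi_t^2\le v$ always. Then

$$\mathbb E\max_{\xi\in\mathcal F}\sum_t\varepsilon_t\xi_t\le\sqrt{2v\ln|\mathcal F|}.\tag{2}$$

The next lemma is known (Abernethy et al., 2009; Rakhlin et al., 2011).

**Lemma 1 (Games and walks).**

(i) The minimax regret on a bounded set $\mathcal A$ of loss sequences of length $T$ is at most $\sup\mathbb E\,H(\sum_t(\ell'_t-\ell_t))$. The supremum is over finitely supported random sequences in $\mathcal A$, and $\ell'_t$ is an independent copy of $\ell_t$ given $\ell_{1:t-1}$. This expectation is the value of a walk with steps $\pm(\ell'_t-\ell_t)$.

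(ii) $W(a)\le V(a)\le2W(a)$.

(iii) $D\|a\|_2/4\le W(a)\le D\|a\|_1$.

*Proof.* (i) Put $F(\ell_{1:T})=H(-\sum_t\ell_t)$ and $F(\ell_{1:t-1})=\min_x\sup_{\ell_t}\{\langle x,\ell_t\rangle+F(\ell_{1:t})\}$, over prefixes of $\mathcal A$. Playing the minimizers guarantees regret $F(\emptyset)$. Applying the minimax theorem at each round gives

$$F(\emptyset)=\sup\mathbb E\Big[H\Big(-\sum_t\ell_t\Big)-\sum_tH(-\mathbb E_{t-1}\ell_t)\Big].$$

Subadditivity and Jensen's inequality give the bound. To obtain a walk, first draw the unordered pair $\{\ell_t,\ell'_t\}$, then let a fair sign decide which member is $\ell_t$.

(ii) The upper bound follows from (i). Against the losses $-\varepsilon_tz_t$, every learner has expected loss zero, which gives the lower bound.

(iii) Choose a unit vector $z$ with $H(z)+H(-z)=D$. The steps $a_tz$ have value $\frac D2\mathbb E|\sum_t\varepsilon_ta_t|\ge\frac D4\|a\|_2$ by Khintchine's inequality. The upper bound is immediate. ∎

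## 3 GENERAL THEORY

In $W(a)$ the norms of the steps are fixed in advance. An uninformed learner must also handle walks whose norms depend on past signs. We first show how to take such walks apart, and then construct one for which this is costly.

### 3.1 Cutting and Splitting

**Lemma 2 (Cutting).** Give each step of a walk a label before its sign is drawn. Suppose that the steps with label $i$ always satisfy a constraint under which every walk has value at most $v_i$. Then the value of the whole walk is at most $\mathbb E\sum_{i\text{ used}}v_i$.

*Proof.* Conditionally on the past at its first step, the subsequence with label $i$ is a walk, after padding with zeros. Now use the subadditivity of $H$. ∎

**Lemma 3 (Splitting).** Take a walk and positive integers $k_t$, each chosen before $\varepsilon_t$. There is a walk with at least half its value, in which step $t$ is replaced by $k_t$ steps of norm at most $\|z_t\|_*/\sqrt{k_t}$.

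*Proof.* Let $S_t$ be the sum of $k_t$ fresh signs. Generate $\varepsilon_t$ as the sign of $S_t$, breaking ties by the first of them. Given the past, $\gamma_t=\mathbb E|S_t|\ge\sqrt{k_t}/2$. Use $k_t$ copies of the step $z_t/(2\gamma_t)$. Given the original walk, the new sum has mean $\frac12\sum_t\varepsilon_tz_t$, so Jensen's inequality applies. ∎

### 3.2 Additive Budgets

**Lemma 4 (Additive budget).** If $B_\varphi$ is attainable, then every walk has value at most

$$\rho\Big(1+\mathbb E\sum_t\varphi(\|z_t\|_*)\Big),\qquad \rho=434\,G^{1-\beta},\quad G=\lceil\log_2(576N)\rceil,$$

with $\beta=1/2$. If $\varphi(s)=s^p$ and $1<p<2$, we can take $\beta=1/p$. If $\varphi(s)=s^2$, we can take $\rho=12$.

*Proof.* Taking $y=1$ in (1) gives $W(s^{(n)})\le1+n\varphi(s)$. We first improve this to

$$n\varphi(s)\le m\le1\quad\Longrightarrow\quad W(s^{(n)})\le6m^\beta.\tag{3}$$

For powers, take $y=m^{1/p}$ in (1). In general, let $k=\lfloor1/m\rfloor\ge1/(2m)$. Lemma 3 gives $W(s^{(n)})\le2k^{-1/2}W(s^{(kn)})\le4\sqrt{2m}$.

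Call $\varphi(\|z_t\|_*)$ the *mass* of a step. Suppose first that the total mass is always at most $1$, and ignore zero steps. By (3) and Lemma 1(iii), a step of norm $s$ has $Ds\le24\varphi(s)^\beta$. Hence its *density* $\varphi(s)/s^2$ is at least $D^2/576$. We apply Lemma 2 to three kinds of steps.

Steps of mass above $1/G$ number at most $G$. By Hölder's inequality they contribute at most $24G^{1-\beta}$.

Steps of density at least $D^2N$ satisfy $\sum_t\|z_t\|_*^2\le1/(D^2N)$. John's theorem gives a Euclidean norm with $\|\cdot\|_*\le|\cdot|\le\sqrt N\|\cdot\|_*$. By orthogonality, these steps contribute at most $1$.

The other steps form at most $G$ groups, in each of which densities differ by at most a factor $2$. Cut each group into segments, closing a segment once its mass exceeds $1/G$. There are at most $2G$ segments in all, each of mass at most $2/G$.

Let $s$ be the smallest norm that a step of a given group can take. Split each step of a segment of this group into

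$$k_t=\lceil\|z_t\|_*^2/s^2\rceil\le4\varphi(\|z_t\|_*)/\varphi(s)$$

steps of norm at most $s$. Their number $n$ satisfies $n\varphi(s)\le8/G\le1$. By Lemma 3 and (3), the segment has value at most $96G^{-\beta}$.

The total is at most $217G^{1-\beta}=\rho/2$. If $\varphi(s)=s^2$, splitting the whole walk gives $ns^2\le2$ and value at most $6=\rho/2$.

For an arbitrary walk, a step of norm $s$ and mass above $1/2$ contributes at most $Ds\le4(1+\varphi(s))\le12\varphi(s)$. Cut the other steps into segments, closing each once its mass exceeds $1/2$. Each segment has mass at most $1$, and their number is at most one plus twice their total mass. Lemma 2 finishes the proof. ∎

### 3.3 Reordering

The next lemma says that choosing the order of the norms adaptively gains about $\sqrt L$ at most over the best fixed order. Its proof is in Appendix A.

**Lemma 5 (Reordering).** Let $L\ge4$ be a power of $4$, and let the sequence $P$ contain $2^j$ copies of $s_j$ for $j=1,\dots,L$. Suppose that each step of a walk is given a *level* $j$ before its sign is drawn. Suppose also that at most $2^j$ steps have level $j$, each of norm at most $s_j$. Then the value of the walk is $O(\sqrt L\ln^2L)\,W^\circ(P)$.

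### 3.4 Hiding Signs in the Order

Fix $p\in(1,2)$ and let $1/p+1/p'=1$. In this construction, constants may depend on $p$, and the integer $r$ tends to infinity. Let $Q$ be the least prime above $2^r$, and put $q=Q^3$ and $L=q^r$. Let $\Gamma$ be a fixed integer power of $L$ with $\min\{\Gamma^{p-1},\Gamma^{1-p/2}\}\ge L^2$. Define

$$b=\Gamma L^6,\qquad \nu=qLb,\qquad \Lambda=L^2\nu^r,$$

and for the levels $j=0,\dots,L-1$,

$$m_j=\nu^r\Lambda^j,\qquad n_j=bm_j,\qquad s_j=n_j^{-1/p},\qquad T_0=\sum_jn_j.$$

Then $\ln T_0=L^{1+o(1)}$.

Identify $\{\pm1\}^b$ with the field $\mathbb F$ of $2^b$ *symbols*, and fix distinct $\alpha_1,\dots,\alpha_{T_0}\in\mathbb F$. A *code* $C$ maps each *message* in $\mathbb F^L$ to a concatenation of $\nu$ permutations of $\{0,\dots,q-1\}$. Shorter messages are padded with zeros.

A *path* is a sequence $u=(\sigma_1,\dots,\sigma_m)$ of $m=\sum_jm_j$ symbols. Its positions are called *atoms*. The call `unit(r, 0, ())` of Algorithm 1 assigns each atom a level that depends only on earlier symbols.

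```
def unit(h, i, M):       # height h, levels i .. i+q^h-1, message M in F^i
  if h == 0:
    give the next atom level i; read its symbol; return
  for g in C(M):         # each iteration is a "run" of type g
    i' = i + g * q^(h-1)
    for j in i .. i'-1:
      f_j = the polynomial whose coefficients are the symbols
            of the level-j atoms read so far in this unit
    for k in 1 .. Λ^(i'-i):
      unit(h-1, i', (M, f_i(α_k), ..., f_{i'-1}(α_k)))
```
*Algorithm 1: The levels along a path. Each call is a unit.*

A unit with parameters $(h,i)$ contains $\nu^h\Lambda^{j-i}$ atoms of each of its levels $j$. In particular, every path has $m_j$ atoms of level $j$. Give the unit *weight* $w=\nu^{h-r}\Lambda^{-i}$. Then:

- an atom of level $j$ has weight $1/m_j$;
- the child units in one run have total weight $w/\nu$;
- the atoms of the unit have total weight $q^hw$.

Let $a^u$ be the sequence obtained by replacing each atom of level $j$ by $s_j^{(b)}$. It has length $T_0$, and $\|a^u\|_p=L^{1/p}$.

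Now fix a set $\mathcal S\subset\mathbb F$ and a path. A unit is *listed* if all symbols of its message lie in $\mathcal S$. Descendants of an unlisted unit are unlisted. We define *open* units from the top down, starting with the root. Within an open unit:

- a run is *heavy* if at least a fraction $L^{-2}$ of its units are listed;
- a run is *dead* if a later run of strictly larger type is heavy;
- the listed units of the heavy runs that are not dead are open.

An atom is *dead* if it lies in a dead run. Informally, its signs were spent on steering later units into the list.

Finally, let $\|a\|_p=1$. Round $t$ has *mass* $a_t^p$, and has *level* $j$ if $s_j/\Gamma\le a_t\le\Gamma s_j$. A round has at most one level, since $\Lambda^{1/p}>\Gamma^2$. Define

$$\operatorname{score}(a,\mathcal S)=\max\sum_{d\text{ not dead}}\sqrt{\mu_dw_d}.$$

The maximum is over paths and over partitions of the rounds into consecutive, possibly empty intervals $J_1,\dots,J_m$. Here $w_d$ is the weight of atom $d$, and $\mu_d$ is the mass of the rounds in $J_d$ that have the level of atom $d$.

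The following three lemmas are proved in Appendices B, C and D.

**Lemma 6 (Hard geometry).** For every code there is a geometry of dimension $O(T_0^4)$ with the following properties.

(i) Each path $u$ defines a nonzero loss sequence with norms at most $a^u$. When $u$ is uniformly random, every learner has expected regret at least $L-1$.

(ii) If $\|a\|_p=1$ and $|\mathcal S|\le T_0^{10}$, then $W(a)\le3\operatorname{score}(a,\mathcal S)^{2/p'}+O(1/L)$.

**Lemma 7 (Arbitrary sequences).** There is a code such that every $a$ with $\|a\|_p=1$ has $\operatorname{score}(a,\mathcal S)\le L^{o(1)}$ for some $\mathcal S$ with $|\mathcal S|\le T_0^{10}$.

**Lemma 8 (Path sequences).** There is a code such that every path $u$ has $\operatorname{score}(L^{-1/p}a^u,\mathcal S)\le L^{-1/12+o(1)}$ for some $\mathcal S$ with $|\mathcal S|\le T_0^{10}$.

## 4 APPLICATIONS

### 4.1 Scale-Free FTRL in Every Geometry

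Suppose that $B_\varphi$ is attainable, and take $\rho$ from Lemma 4. Following Pisier (1975), we turn that lemma into a potential:

$$\Phi(\theta)=\sup_{\text{walks}}\mathbb E\Big[H\Big(\theta+\sum_t\varepsilon_tz_t\Big)-\rho\sum_t\varphi(\|z_t\|_*)\Big].$$

The regularizer is $R=\Phi^*+\rho$, where $\Phi^*$ is the Fenchel conjugate. Put $g_t(y)=y\varphi(a_t/y)$ and $g_t(0)=\infty$. This function is non-increasing because $\varphi$ is convex.

```
def universal_isoFTRL(X, R, φ):
  Δ = 0; θ = 0
  for t = 1, 2, ...:
    predict x_t in argmax_{x in X} { <θ, x> - Δ R(x) }
    observe ℓ_t; θ = θ - ℓ_t
    Δ = Δ + min{ g_t(Δ), D a_t }     # isotuning, off by one
```
*Algorithm 2: FTRL with isotuning for an attainable bound.*

**Theorem 9.** If $B_\varphi$ is attainable, then Algorithm 2 guarantees $\mathcal R_T\le15\rho\,B_\varphi(a)$ for all $T$ and all losses. The factor is $O(\sqrt{\ln2N})$ in general. For $\varphi(s)=s^p$, it is $O((\ln2N)^{1-1/p})$ if $1<p<2$ and $O(1)$ if $p=2$.

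*Proof.* The function $\Phi$ is convex, and $H\le\Phi\le H+\rho$ by Lemma 4. Hence $0\le R\le\rho$ on $\mathcal X$, and $R=\infty$ elsewhere.

Prepending a step $z$ to a walk shows that $\frac12\Phi(\theta+z)+\frac12\Phi(\theta-z)\le\Phi(\theta)+\rho\varphi(\|z\|_*)$. So every subgradient $x$ of $\Phi$ at $\theta$ satisfies

$$\Phi(\theta+z)\le\Phi(\theta)+\langle x,z\rangle+2\rho\varphi(\|z\|_*).\tag{4}$$

Let $\Psi_y(\theta)=\max_{x\in\mathcal X}\{\langle\theta,x\rangle-yR(x)\}$. It is non-increasing in $y$, and equals $y\Phi(\theta/y)-y\rho$ for $y>0$. Therefore

$$\langle x_t,\ell_t\rangle+\Psi_{\Delta_t}(\theta_t)-\Psi_{\Delta_{t-1}}(\theta_{t-1})\le\min\{2\rho g_t(\Delta_{t-1}),Da_t\}\le2\rho(\Delta_t-\Delta_{t-1}).$$

The first term of the minimum comes from (4), and the second holds because the maximizers lie in $\mathcal X$. Summing, and using $\Psi_{\Delta_T}\ge H-\rho\Delta_T$, gives $\mathcal R_T\le3\rho\Delta_T$.

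We finish with the argument of Orseau and Hutter. For any $y>0$, the first value of $\Delta_t$ above $y$ is at most $y+D\max_ta_t$, and each later increment is at most $g_t(y)$. Thus $\Delta_T\le B_\varphi(a)+D\max_ta_t\le5B_\varphi(a)$, by Lemma 1. ∎

### 4.2 All Symmetric Bounds at Once

**Theorem 10.** Every geometry has a deterministic learner, knowing neither the horizon nor the scale, such that for all $T\ge3$, all losses and all attainable symmetric bounds $B$,

$$\mathcal R_T\le O\big(\sqrt{\ln T}\,(\ln\ln T)^2\big)\,B(a).$$

It also has such a learner with $\mathcal R_T\le O(\ln T)\,V(a)$. The constants are absolute.

*Proof.* Since $W^\circ\le B$, it suffices to compete with $W^\circ(a)$. Assume first that we know the horizon $2^L$, with $L\ge4$ a power of $4$, and a budget $y\ge W^\circ(a)$. Then $\|a\|_2\le4y/D$.

*Profiles.* A profile is a non-increasing sequence $s_1,\dots,s_L$ in the grid $\{(4y/D)2^{-k}:0\le k\le L\}$. There are at most $4^L$ profiles. The level of a loss is the largest $j$ for which its norm is at most $s_j$. A profile *admits* a loss sequence if every loss has a level and at most $2^j$ losses have level $j$.

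Let $a^*$ be $a$ in decreasing order, and obtain $s_j$ by rounding $a^*_{2^{j-1}}$ up to the grid. This profile admits the losses. The blocks of $2^j$ copies of $a^*_{2^{j-1}}$ are together dominated, after rearrangement, by four copies of $a$. So the sequence $P$ of Lemma 5 satisfies

$$W^\circ(P)\le2\cdot4y+D\,2^{L+1}(4y/D)2^{-L}=16y.$$

*One profile.* Apply Lemma 1(i) to the sequences that a profile admits. Let $Z_j\le2^j$ and $Z'_j$ count the losses $\ell_t$ and $\ell'_t$ of level $j$. For independent Bernoulli variables $I,I'$ with equal means, $\mathbb Ee^{I'/3-I}\le1$. Hence $\mathbb Ee^{Z'_j/3-Z_j}\le1$, and

$$\Pr[Z'_j\ge3(1+v)2^j]\le e^{-v2^j}.$$

For $v\ge1$, these probabilities sum to at most $e^{-v}$. So $\mathbb E\max_jZ'_j/2^j\le9$.

Give the step $\pm(\ell'_t-\ell_t)$ the smaller of the two levels, say $j$, so that its norm is at most $2s_j$. Give label $k$ to the $k$-th batch of $2^j$ steps of each level $j$. At most $11$ labels are used in expectation. By Lemmas 2 and 5, some learner has regret $O(\sqrt L\ln^2L)\,W^\circ(P)$ on all admitted sequences.

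*All profiles.* Combine these learners by exponential weights. A learner whose profile has been violated plays arbitrarily. With $n$ experts and ranges $Da_t$, the rate $\eta$ adds regret at most $(\ln n)/\eta+\eta\sum_t(Da_t)^2/8$. As $\sum_t(Da_t)^2\le16y^2$, a suitable $\eta$ makes this at most $4y\sqrt L$. The total is $O(y\sqrt L\ln^2L)$.

*Unknown horizon and budget.* For a fixed $y$, run phases of length $2^L$ with $L=4,16,64,\dots$, treating an unfinished phase as padded with zeros. Their bounds grow geometrically, and the last phase has $L\le4\log_2T$.

Start with $y=0$. Whenever $W^\circ(a_{1:t})>y$, set $y=2W^\circ(a_{1:t})$, discard that round as in a null update, and restart the phases. The discarded round costs at most $Da_t\le2y$. Successive budgets at least double, and the last is at most $2W^\circ(a)$. Summing proves the first claim.

For the second claim, use $W$ in place of $W^\circ$ for the budget. The sequence $a$ has $2^{j-1}$ entries that are at least $a^*_{2^{j-1}}$, so $W(s_j^{(2^j)})\le8y$. Replace Lemma 5 by Lemma 2 with one label per level. ∎

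### 4.3 A Matching Lower Bound

**Theorem 11.** Fix $1<p<2$. For all large $T$ and $N$ there is a geometry in $\mathbb R^N$ such that:

- $V(a)\le\|a\|_p$ for every finite sequence $a$;
- every learner, even a randomized one, has a nonzero sequence of $T$ losses on which

$$\mathbb E\,\mathcal R_T\ge(\ln\min\{T,N\})^{1-1/p-o(1)}\,\|a\|_p.$$

*Proof.* Take the largest $r$ with $T_0^5\le\min\{T,N\}$. Since $\ln L=(3\ln2+o(1))r^2$, we have $L=(\ln\min\{T,N\})^{1-o(1)}$.

Lemmas 6 and 7 give a geometry with $V(a)\le K\|a\|_p$ for all $a$, where $K=L^{o(1)}$. Shrink the domain by the factor $K$, and pad with zero coordinates and zero losses. By Lemma 6(i), some path causes expected regret at least $(L-1)/K$, while $\|a\|_p\le L^{1/p}$. ∎

Letting $p$ approach $2$ and comparing with Theorems 9 and 10 gives our main result.

**Corollary 12 (The price of scale-freeness).** In the worst geometry, the optimal factor between the regret of an uninformed learner and an attainable bound is:

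- $(\ln\min\{T,N\})^{1/2+o(1)}$ for bounds of the form (1);
- $(\ln T)^{1/2+o(1)}$ for symmetric bounds, with unrestricted dimension;
- $(\ln N)^{1-1/p+o(1)}$ for $\|a\|_p$ with $1<p<2$, with unrestricted horizon;
- $O(1)$ for $\|a\|_2$.

**Remark.** Theorem 11 also separates two martingale inequalities. A type $p$ inequality with deterministic bounds on the increments does not imply, with a dimension-free constant, the same inequality with predictable bounds. Here the increments and their sum are measured in different norms.

### 4.4 Bounds That Depend on the Order

**Theorem 13.** For all large $T$ there is a geometry in $\mathbb R^T$ in which every learner has a nonzero sequence of $T$ losses with

$$\mathbb E\,\mathcal R_T\ge(\ln T)^{7/12-o(1)}\,V(a).$$

*Proof.* Choose $r$ as in Theorem 11, and use the code of Lemma 8. By Lemma 6(ii), every path satisfies $V(a^u)\le L^{1/p-1/(6p')+o(1)}$. By Lemma 6(i), the ratio is at least $L^{7/(6p')-o(1)}$ on some path. Let $p$ approach $2$. ∎

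## 5 RELATED WORK

**Scale-free algorithms.** Orabona and Pál (2018) and Orseau and Hutter (2021) obtain bounds proportional to $\|a\|_2$ from a given strongly convex regularizer. On Euclidean balls this matches the informed minimax regret of Abernethy et al. (2008) up to a constant. On unbounded domains, not knowing the scale is provably costly (Cutkosky and Boahen, 2017; Mhammedi and Koolen, 2020). Those lower bounds use an unexpectedly large loss. In ours the domain is bounded, and the learner may know the horizon and the number of losses of each scale.

**Universality.** Srebro et al. (2011), building on Pisier (1975), show that mirror descent achieves the worst-case minimax rate in general geometries up to logarithmic factors. Foster et al. (2015) and Rakhlin and Sridharan (2017) relate adaptive regret bounds to martingale inequalities. We use this correspondence, and the case $p=2$ is essentially classical. Our contribution is the comparison between fixed and predictable norms. To our knowledge, the optimal exponents of Corollary 12 for the other bounds were not known.

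**Trees and codes.** Tree classes are the usual way to separate online from transductive learning (Ben-David et al., 1997). Encoding the past in the sizes of later blocks is reminiscent of Maurey and Rosenthal (1977). Lemma 7 uses a standard random-coding argument for deletions (see Guruswami and Wang, 2017). The planes used in Lemma 8 come from Bukh and Zhou (2016), who build on Beame et al. (2009).

## 6 CONCLUSION

FTRL with isotuning achieves every attainable bound of the form (1), and no algorithm improves the exponent of its worst-case overhead in the dimension. For symmetric bounds, advance knowledge of all the norms is worth a factor $(\ln T)^{1/2+o(1)}$.

Three questions remain. The $o(1)$ terms might be removable. The exponent for order-dependent bounds is only located in $[7/12,1]$. Finally, our learners are defined through suprema over walks, and we make no claim that they are computationally efficient.

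## REFERENCES

- J. Abernethy, P. Bartlett, A. Rakhlin, A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.
- J. Abernethy, A. Agarwal, P. Bartlett, A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT, 2009.
- P. Beame, E. Blais, D.-T. Huynh-Ngoc. Longest common subsequences in sets of permutations. Preprint, 2009.
- S. Ben-David, E. Kushilevitz, Y. Mansour. Online learning versus offline learning. Machine Learning, 1997.
- B. Bukh, L. Zhou. Twins in words and long common subsequences in permutations. Israel J. Math., 2016.
- A. Cutkosky, K. Boahen. Online learning without prior information. COLT, 2017.
- D. Foster, A. Rakhlin, K. Sridharan. Adaptive online learning. NeurIPS, 2015.
- V. Guruswami, C. Wang. Deletion codes in the high-noise and high-rate regimes. IEEE Trans. Inf. Theory, 2017.
- B. Maurey, H. Rosenthal. Normalized weakly null sequence with no unconditional subsequence. Studia Math., 1977.
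- Z. Mhammedi, W. Koolen. Lipschitz and comparator-norm adaptivity in online learning. COLT, 2020.
- F. Orabona, D. Pál. Scale-free online learning. Theoretical Computer Science, 2018.
- L. Orseau, M. Hutter. Isotuning with applications to scale-free online learning. arXiv:2112.14586, 2021.
- G. Pisier. Martingales with values in uniformly convex spaces. Israel J. Math., 1975.
- A. Rakhlin, K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. COLT, 2017.
- A. Rakhlin, K. Sridharan, A. Tewari. Online learning: stochastic, constrained, and smoothed adversaries. NeurIPS, 2011.
- N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. NeurIPS, 2011.

## A REORDERING: DETAILED PROOF

*Proof of Lemma 5.* Write $L=4^K$. Each level with $2^j<L$ gets its own label and contributes at most $W^\circ(P)$. We consider only the other levels from now on. Give a step of level $j$ mass $2^{-j}\le1/L$. Its *clock* is the total mass of earlier steps, which is less than $L$.

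**Windows and packets.** For $k=0,\dots,K$, divide $[0,L)$ into $w_k=2^k\sqrt L$ equal *$k$-windows*. These partitions are nested. The steps whose clocks fall in one $k$-window have mass at most $2L/w_k$.

Consider a step of level $j$. Its *class* is the largest $k$ such that the level-$j$ mass in its $k$-window, up to and including this step, is at most $4^{-k}$. The value $k=0$ always qualifies. A *$k$-packet* is a nonempty set consisting of all class-$k$ steps of one level in one $k$-window. A $k$-packet of level $j$ has at most $2^j/4^k$ steps.

If $k<K$, the level of a $k$-packet has mass above $4^{-k-1}$ in its window. So a $k$-window holds at most $(2L/w_k)4^{k+1}=8w_k$ such packets. For $k=K$, it holds at most $L=w_K$.

**Labels.** Fix $k$, write $w=w_k$, and number the windows $0,\dots,w-1$. Independently of the walk, give each level a uniformly random lane $\eta(j)\in\mathbb Z_w$. Label the packet of level $j$ in window $i$ by $(k,c,e)$. Here $c=\eta(j)-i\bmod w$, and $e$ is the rank of the packet, by first step, among those of its window and lane.

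A fixed label receives at most one packet from each window $i$, and the level of that packet satisfies $(\eta(j)-c)\bmod w=i$. The levels of a label are therefore distinct, and they arrive one after another in an order determined by $\eta$ and $c$.

Given $\eta$, the steps of the label thus fit, after inserting zeros, a fixed sequence with $2^j/4^k$ copies of each $s_j$. Splitting every step into $4^k$ steps bounds their value by $2^{1-k}W^\circ(P)$.

**Counting labels.** Given the walk, the number $Y$ of packets in one window and one lane satisfies $\mathbb Ee^Y\le e^{8(e-1)}$. There are at most $L^2$ such pairs, so $\mathbb E\max Y\le14+2\ln L$. By Lemma 2, class $k$ contributes at most

$$w_k(14+2\ln L)\,2^{1-k}W^\circ(P)=2\sqrt L\,(14+2\ln L)\,W^\circ(P).$$

Sum over the $K+1$ classes. ∎

## B HARD GEOMETRY: DETAILED PROOF

We first show that the symbols of dead atoms have short descriptions.

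**Lemma 14 (Dead atoms).** Fix $\mathcal S$ and a level $j$. For a path, list its level-$j$ atoms in order, writing the symbol of each dead atom and a blank for each other atom. At most $(1+2T_0|\mathcal S|)^{m_j}$ different lists arise.

*Proof.* Consider an open unit with parameters $(h,i)$ whose dead runs contain level-$j$ atoms. Take its last heavy run of type larger than the type containing $j$. Those dead atoms are exactly the level-$j$ atoms of the unit that precede this run. Their symbols are the coefficients of the polynomial $f_j$ of the run.

Their number $k$ is at most $\nu^h\Lambda^{j-i}\le\Lambda^{i'-i}/L^2$. Since the run is heavy, $f_j$ takes values in $\mathcal S$ at $k$ or more of the evaluation points. Its degree is less than $k$, so $k$ pairs (point, value) determine it.

These groups of dead atoms are disjoint, and each is consecutive among the level-$j$ atoms. It therefore suffices to record, for each atom, either a blank, or one pair and a bit marking the start of a group. ∎

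*Proof of Lemma 6.* A *node* is a proper prefix of a path. Introduce a coordinate $(v,k)$ for each node $v$ and each $k\le b$, and put $c_j=n_j^{-1/p'}$. For a path $u$, define $x^u$ as follows. If atom $d$ has level $j$, then

$$x^u_{(\sigma_{1:d-1},k)}=c_j\,\sigma_d(k).$$

All other coordinates are zero. There are $2^{T_0}$ paths and $2^{O(T_0)}$ coordinates, and $\|x^u\|_2\le\sqrt{T_0}$.

By the Johnson–Lindenstrauss lemma, $n$ unit vectors can be mapped linearly into dimension $O(\delta^{-2}\ln n)$ while changing inner products by at most $\delta$. So some linear map $\Pi$ into dimension $O(T_0^4)$ preserves every $\langle x^u,e_{v,k}\rangle$ within $1/T_0$. In the range of $\Pi$, let $\mathcal X=\operatorname{conv}\{\Pi x^u\}$, and let the unit ball of $\|\cdot\|_*$ be $\operatorname{conv}\{\pm\Pi e_{v,k}\}$.

**Part (i).** For atom $d$ of level $j$, play the $b$ losses $-s_j\sigma_d(k)\Pi e_{\sigma_{1:d-1},k}$. When $u$ is uniform, each has conditional mean zero. The point $\Pi x^u$ has total loss at most $-\sum_jn_js_jc_j+1=1-L$.

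**Part (ii).** By Jensen's inequality, it suffices to consider steps $a_t\Pi e_{v_t,k_t}$, absorbing their signs into $\varepsilon_t$. By (2), the errors caused by $\Pi$ contribute at most $\sqrt{2/T_0}$. It remains to bound

$$\mathbb E\max_u\sum_t\varepsilon_ta_t\,x^u_{(v_t,k_t)}.$$

Rounds with $a_t\le T_0^{-2/(2-p)}$ have no level, and their $a_t^2$ sum to at most $T_0^{-2}$. They also contribute at most $\sqrt{2/T_0}$. After removing them, $T_0^{O(1)}$ rounds remain.

For a path $u$, let $\tau_d$ be the first round whose node has $\sigma_{1:d-1}$ as a prefix. If there is none, let it be one more than the last round. The intervals $J_d=[\tau_d,\tau_{d+1})$ partition the rounds.

Round $t$ contributes only if it *hits* an atom $d$, meaning $v_t=\sigma_{1:d-1}$. Then $t\ge\tau_d$. Call the hit *late* if $t\ge\tau_{d+1}$. The node of atom $d$ can be read from $v_{\tau_d}$. For a late hit, its symbol can also be read from $v_{\tau_{d+1}}$. We divide the hits on level-$j$ atoms into four cases.

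*Large rounds: $a_t>\Gamma s_j$.* These contribute at most $c_j(\Gamma s_j)^{1-p}=\Gamma^{1-p}\le L^{-2}$.

*Small rounds: $a_t<s_j/\Gamma$.* Describe each level-$j$ atom by $(d,\tau_d,\tau_{d+1},\sigma_d)$. A description determines the coefficient of $\varepsilon_t$ from $v_1,\dots,v_t$ and $k_t$; we use zero where it is inconsistent with them. The logarithm of the number of descriptions is $m_j(b\ln2+O(\ln T_0))\le n_j$. By (2), these rounds contribute at most

$$c_j(s_j/\Gamma)^{1-p/2}\sqrt{2n_j}=\sqrt2\,\Gamma^{p/2-1}=O(L^{-2}).$$

*Level-$j$ rounds that are late or hit dead atoms.* Now the description needs only the triples $(d,\tau_d,\tau_{d+1})$ and the list of Lemma 14. There are $e^{O(m_j\ln T_0)}$ descriptions. By (2), these rounds contribute

$$O\big(c_j(\Gamma s_j)^{1-p/2}\sqrt{m_j\ln T_0}\big)=O\big(\sqrt{\Gamma\ln T_0/b}\big)=O(L^{-2}).$$

Summed over $j$, these three cases give $O(1/L)$.

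*The remaining rounds.* They lie in $J_d$, have level $j$, and hit a level-$j$ atom $d$ that is not dead. Their contribution is $c_j\mu_d^{1/p}Y$, where $Y$ is a signed sum whose coefficients are determined, in the same way, by $(j,d,\tau_d,\tau_{d+1},\sigma_d)$. There are at most $e^b$ such tuples.

For each tuple, the coefficients of $Y$ are bounded by a deterministic sequence of $\ell_p$ norm at most $1$. Its $b$ largest entries sum to at most $b^{1/p'}$, and the squares of the others sum to at most $b^{1-2/p}$. By (2), the variable $\zeta=b^{-1/p'}\max\{0,\max Y\}$ satisfies $\mathbb E\zeta\le3$.

Since $c_jb^{1/p'}=w_d^{1/p'}$, the remaining rounds of all levels contribute at most

$$\zeta\sum_{d\text{ not dead}}\mu_d^{1/p}w_d^{1/p'}=\zeta\sum_{d\text{ not dead}}\big(\sqrt{\mu_dw_d}\big)^{2/p'}\mu_d^{1-2/p'}\le\zeta\operatorname{score}(a,\mathcal S)^{2/p'}.$$

The last step uses Hölder's inequality and $\sum_d\mu_d\le1$. ∎

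## C ARBITRARY SEQUENCES: DETAILED PROOF

Call an atom *stray* if it lies in a listed child of an open unit, in a run that is not heavy. Every atom that is not dead is open, or stray, or lies in an unlisted child of an open unit.

**Lemma 15 (Open units are rare).** The open units of height $h$ have total weight at most $2^{r-h}$. The stray atoms contribute at most $\sqrt{r/L}$ to the score.

*Proof.* In an open unit, the heavy runs that are not dead have non-increasing types. A non-increasing subsequence of a codeword has fewer than $q$ strict decreases and fewer than $\nu$ repetitions. Its length is therefore at most $2\nu$. So the total weight of open units at most doubles from one height to the next.

The stray atoms arising from open units of height $h$ have weight at most $q^h2^{r-h}/L^2\le1/L$. Sum over $h$ and apply Cauchy–Schwarz. ∎

**Lemma 16 (List decoding).** There is a code with the following property. If $\nu<k\le q\nu$ and $\omega$ is a word of length at most $k^2/(81\nu)$, then at most $q^3$ messages $M$ have $\mathrm{LCS}(C(M),\omega)\ge k$.

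*Proof.* Choose all permutations independently and uniformly. Any $k$ given positions of a codeword show given letters with probability at most $(e/q)^k$. Hence

$$\Pr[\mathrm{LCS}(C(M),\omega)\ge k]\le\binom{q\nu}k\binom{|\omega|}k(e/q)^k\le(e^3/81)^k\le4^{-\nu}.$$

There are at most $2^\nu$ messages, so a given pair $(k,\omega)$ fails with probability at most $2^{-\nu(q^3+1)}$. There are at most $q\nu(q+1)^{q^2\nu/81}\le2^{q^3\nu}$ pairs. ∎

*Proof of Lemma 7.* Use the code of Lemma 16, and put $\kappa=1+9\ln q$. Fix unit parameters $(h,i)$ with $h\ge1$. For an interval $J$, let $\mu_g(J)$ be the mass of its rounds whose levels belong to type $g$, and let $\mu(J)=\sum_g\mu_g(J)$.

Say that a message with codeword $(g_e)$ *fits* if some interval $J$ has a partition into consecutive intervals $I_1,\dots,I_{q\nu}$ with

$$\sum_e\sqrt{\mu_{g_e}(I_e)}>\kappa\sqrt{\nu\mu(J)}.\tag{5}$$

Let $\mathcal S$ contain all symbols of all messages that fit, for any $(h,i)$.

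**Few messages fit.** The $\nu$ largest terms of (5) sum to at most $\sqrt{\nu\mu(J)}$, and $\sum_{\nu<k\le q\nu}1/k\le\ln q$. So for some $k>\nu$, at least $k$ of the masses $\mu_{g_e}(I_e)$ exceed $\delta=81\nu\mu(J)/k^2$.

Scan $J$, and write the letter $g$ at each round where the accumulated type-$g$ mass reaches or passes a new positive multiple of $\delta$. The resulting word has length at most $k^2/(81\nu)$ and depends only on $(h,i,J,k)$. Its LCS with the codeword is at least $k$.

Every round with a level has $a_t\ge T_0^{-2}$, so there are at most $T_0^4$ such rounds. Lemma 16 now gives $|\mathcal S|\le L\cdot T_0^8\cdot q\nu\cdot q^3\cdot L\le T_0^{10}$.

**Unlisted units.** Fix a path and a partition $J_1,\dots,J_m$. Give each unit and each run the union of the intervals of its atoms. We claim that an unlisted unit of height $h$ and weight $w$ satisfies

$$\sum_{d\text{ in the unit}}\sqrt{\mu_dw_d}\le\kappa^h\sqrt{\mu w},$$

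where $\mu$ is the mass of its levels in its interval.

This is trivial for $h=0$. For $h\ge1$, all its children are unlisted. By induction and Cauchy–Schwarz, a run of type $g_e$ with interval $I_e$ contributes at most $\kappa^{h-1}\sqrt{\mu_{g_e}(I_e)\,w/\nu}$. The message of the unit does not fit, so summing over runs proves the claim.

**Finally.** The children of open units of height $h$ have disjoint intervals and total weight at most $q2^{r-h}$. Adding the open and stray atoms gives

$$\operatorname{score}(a,\mathcal S)\le\sum_{h=1}^r\kappa^{h-1}\sqrt{q2^{r-h}}+2^{r/2}+\sqrt{r/L}=e^{O(r\ln r)}=L^{o(1)}.\qquad∎$$

## D PATH SEQUENCES: DETAILED PROOF

For two words, a *chain* is a sequence of distinct pairs of positions that is non-decreasing in both coordinates. The *overlap* of the words is the length of the longest chain that pairs equal letters.

For two codewords, the overlap is at most $\mathrm{LCS}+2\nu$. Indeed, a pair can share a coordinate with its predecessor only if its other coordinate moves to a later permutation.

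**Lemma 17 (Small overlap).** There is a code in which the codewords of any two distinct messages have overlap $O(q^{5/12}\nu)$.

*Proof.* Identify the letters with points $(x,y,z)\in\mathbb F_Q^3$. A *direction* $i\in\mathbb F_Q$ divides them into $Q$ *planes*, according to $i^2x+iy+z$. It divides each plane into $Q$ *rays*, according to the *index* $2ix+y\in\{0,\dots,Q-1\}$.

Let $A=\lceil Q^{1/4}\rceil$. To draw a permutation of direction $i$, assign each ray to one of $A$ passes at random. Each pass visits the planes in a random order. In each plane it lists its own rays by increasing index, with each ray in a random order. All choices are independent.

**Different directions.** Take two planes with directions $i\ne i'$. On their intersection, either index determines the point, and the sum of the two indices is constant modulo $Q$. As an integer, this sum takes at most two values. So at most two points can appear with both indices increasing.

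A common subsequence meets fewer than $2AQ$ pairs of visits to planes. Its length is therefore $O(Q^{5/4})$.

**The same direction.** Two random orders of $Q$ items have LCS at least $k$ with probability at most $\binom Qk/k!$. Together with a Chernoff bound, this shows that the following all hold for two independent permutations, except with probability $e^{-\Omega(\sqrt Q)}$:

- for every pair of passes, the two orders of the planes have LCS at most $6\sqrt Q$;
- every pair of passes shares at most $2\sqrt Q$ rays in each plane;
- the two orders of every ray have LCS at most $6\sqrt Q$.

A common subsequence meets fewer than $2A$ pairs of passes, so its length is $O(Q^{7/4})$. We can thus fix $q^2$ *variants* of each direction that satisfy this bound pairwise.

**Concatenation.** Form each codeword from $\nu$ independent uniform pairs (direction, variant).

Consider two independent uniform words of length $\nu$ over $Z\ge256$ letters. A given chain of length $k$ pairs equal letters with probability $Z^{-k}$, since each pair uses a new position. For $k=\lceil16\nu/\sqrt Z\rceil$, the overlap therefore reaches $k$ with probability at most $\binom{\nu+k}k^2Z^{-k}\le8^{-k}$.

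There are only $2^{\nu/q}$ messages. So we can ensure, for all pairs of messages, that the direction words have overlap $O(\nu/\sqrt Q)$ and the variant words have overlap $O(\nu/q)$. A common subsequence of two codewords meets a chain of fewer than $2\nu$ pairs of permutations. Its length is

$$O\big(\nu Q^{5/4}+(\nu/\sqrt Q)\,Q^{7/4}+(\nu/q)\,q\big)=O(q^{5/12}\nu).\qquad∎$$

*Proof of Lemma 8.* Use the code of Lemma 17. Let $a=L^{-1/p}a^u$, and let $\mathcal S$ contain all symbols of all messages along $u$. Clearly $|\mathcal S|\le T_0^{10}$. Each atom of $u$ occupies $b$ rounds. These rounds have its level, and their total mass is its weight divided by $L$.

Fix a path $u'$ and a partition $J_1,\dots,J_m$. Units and runs of both paths now have intervals of rounds. Two units *meet* if they have the same $(h,i)$ and their intervals intersect. Within such a pair, two runs meet if they have the same type and their intervals intersect. If two units meet, then so do their parents and the runs containing them.

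Give a meeting pair of units their common weight $w$. Its meeting pairs of runs form a chain. Each of them contains meeting pairs of children of total weight at most $2w/\nu$. This gives three bounds on the total weight of meeting pairs of children.

- It is always at most $4qw$, since a chain has at most $2q\nu$ pairs.
- If the unit of $u'$ is unlisted, it is $O(q^{5/12})w$. Indeed, the two messages differ, so Lemma 17 applies.
- If the unit of $u'$ is open, the pairs with an open child weigh at most $8w$. Indeed, the runs involved have non-increasing types on both sides, so they form at most $4\nu$ pairs.

Consider the meeting pairs of atoms whose atom in $u'$ is neither dead nor stray. Their total weight is at most

$$8^r+\sum_{h=1}^r8^{r-h}\cdot4q\cdot O(q^{5/12})^{h-1}=L^{5/12+o(1)}.$$

If atom $d$ of $u'$ meets $k$ atoms of $u$, then $\mu_d\le kw_d/L$, and so $\sqrt{\mu_dw_d}\le kw_d/\sqrt L$. By Lemma 15, the score is at most

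$$L^{5/12-1/2+o(1)}+\sqrt{r/L}=L^{-1/12+o(1)}.\qquad∎$$
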